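\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\degen}{\unrhd}
\newcommand{\bR}{\underline{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}

\title{Nearly Optimal Border Rank for Batches of Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds on the matrix multiplication exponent, such as $\omega<2.371866$ [Duan, Wu \& Zhou 2023], are proved by exhibiting a batch of independent matrix products of small border rank. The exponent has since been lowered to $9/4$, and a matching lower bound has been announced [OpenAI 2026]. What is left to improve is the factor $n^{o(1)}$. We show, over every field, that for a suitable $p$ depending on $n$, a batch of $p$ products of size $n\times n$ has border rank $O(p\,n^{9/4}\sqrt{\log n})$. If the sizes in the batch may differ, the extra factor becomes a constant: there are batches of square products, with all sizes $n_i$ arbitrarily large, of border rank $O(\sum_i n_i^{9/4})$. Given $\omega=9/4$, this is optimal up to the constant. Both results concern the border rank of large batches, and not the running time of a single product.
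\end{abstract}

\section{Introduction}

The exponent $\omega$ is the least real number for which two $n\times n$ matrices can be multiplied in $n^{\omega+o(1)}$ arithmetic operations. Strassen~\cite{Str69} showed that $\omega<2.81$. Since Sch\"onhage's work~\cite{Sch81}, the standard way to bound $\omega$ has been to find a direct sum of matrix multiplication tensors of small border rank $\bR$ and apply his inequality
\begin{equation}\label{eq:tau}
\sum_i (a_ib_ic_i)^{\omega/3}\;\le\;\bR\Big(\bigoplus_i\ang{a_i,b_i,c_i}\Big).
\end{equation}
For over thirty years the best direct sums came from the laser method~\cite{Str87} applied to the Coppersmith--Winograd tensor~\cite{CW90}. Duan, Wu and Zhou~\cite{DWZ23} found a ``combination loss'' in this method and proved $\omega<2.371866$. Refinements of their analysis gave $2.371552$~\cite{VXXZ24}, $2.371339$~\cite{ADV25} and $2.371177$~\cite{DEK26}.

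In 2026, OpenAI~\cite{Ope26a} proved $\omega\le 9/4$ over $\mathbb C$, starting from polynomial multiplication. The bound holds over every field~\cite{Lu26,AvdBZ26,Li26}. Pass~\cite{Pas26} made the proof constructive, and rectangular versions are due to Uzna\'nski~\cite{Uzn26} and to Amanov, van den Berg and Zuiddam~\cite{AvdBZ26}. OpenAI~\cite{Ope26b} has since announced the matching lower bound $\omega\ge9/4$, which leaves no room in the exponent.

These results are statements about the exponent. They give direct sums of products of size $n$ whose border rank is $n^{9/4+o(1)}$ per product. In this paper we reduce the factor $n^{o(1)}$ to $O(\sqrt{\log n})$, and to $O(1)$ when the sizes may vary. Write $p\odot T$ for the direct sum of $p$ copies of $T$, and put
\[
\Phi(a,b,c)=\frac{(ab+bc+ca)^2}{4abc},\qquad\text{so that}\quad \Phi(1,1,1)=\frac94 .
\]

\begin{theorem}[Equal sizes]\label{thm:equal}
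There is a constant $C$ such that, over every field and for every integer $n\ge2$, some integer $p\ge1$ satisfies
\[
\bR\big(p\odot\ang{n,n,n}\big)\le C\,p\,n^{9/4}\sqrt{\ln n}.
\]
More generally, for fixed reals $a,b,c>0$ the same holds for $\ang{\lceil n^a\rceil,\lceil n^b\rceil,\lceil n^c\rceil}$, with exponent $\Phi(a,b,c)$ and with $C$ depending on $a,b,c$.
\end{theorem}

\begin{theorem}[Unequal sizes]\label{thm:unequal}
Fix $\varepsilon\in(0,1]$. Over every field, for every sufficiently large integer $n$, and in each of the two cases below, there is a nonempty list of integers $n_1,\dots,n_p$ with
\[
\bR\Big(\bigoplus_{i=1}^p\ang{n_i,n_i,n_i}\Big)\le \Lambda\sum_{i=1}^p n_i^{9/4}.
\]
\begin{enumerate}
\item[\textup{(a)}] $n\le n_i\le\lceil n^{1+\varepsilon}\rceil$ for all $i$, and $\Lambda=O_\varepsilon(\ln\ln n)$.
\item[\textup{(b)}] $n\le n_i\le\lceil n^{\ln n}\rceil$ for all $i$, and $\Lambda$ is an absolute constant.
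\end{enumerate}
\end{theorem}

By \eqref{eq:tau}, either theorem implies $\omega\le9/4$, and our proofs do not assume this bound. Over a field with $\omega=9/4$, the same inequality forces $\Lambda\ge1$. Theorem~\ref{thm:unequal}(b) then says that Sch\"onhage's inequality is sharp up to an absolute constant on batches of arbitrarily large square products. The closest earlier result of this kind that we know is for thin products. Lee~\cite{Lee26} removed the logarithmic factors from Coppersmith's algorithm~\cite{Cop82} and obtained rank $\Theta(n^2)$ for $\ang{n,n,\lfloor n^\alpha\rfloor}$ with $\alpha<0.172$.

Our theorems have two limitations. First, the number $p$ of products is chosen by the construction and is very large. Second, we do not control the degree of the degenerations. We therefore claim no new bound on the rank or the operation count of a single product. We also claim no new exponent, square or rectangular.

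\subsection{Organization of this Paper}

Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:step} constructs the basic degeneration. Section~\ref{sec:simulation} shows that repeating it simulates a controlled random walk. Sections~\ref{sec:equal} and~\ref{sec:unequal} analyze two ways of controlling this walk, which give the two theorems.

\section{Technical Overview}\label{sec:overview}

This section is informal and is not used in the proofs.

\subsection{The Separation Loss}

The proof of $\omega\le9/4$ alternates two operations. The first packs several polynomial products with a common factor into fewer, slightly longer ones. The second \emph{separates} products that share a factor, making them independent. A separation uses up an auxiliary tensor and wastes a constant factor; see \cite[Proposition~3.1]{Ope26a}, \cite[Lemma~2.3]{Li26} and \cite{Pas26}. Taking tensor powers makes this waste invisible in the exponent, but does not remove it.

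We pay for the auxiliary tensor only once. It is a product of a polynomial of length $A$ with one of length $KA$, which we call a \emph{reservoir}. Separating $M$ products turns it into a reservoir with parameters $A/M$ and $MK$, which can be used again. At the end, a reservoir yields $A$ independent inner products of length $K$. We keep one reservoir for each of the X, Y and Z dimensions, and their three values of $K$ become the side lengths of a matrix product. The entire construction starts from the tensor product of four univariate polynomial products: three reservoirs and one \emph{working product}.

\subsection{The Shape Loss}

Each round shortens the working product a little and increases $K$ for its two input dimensions. In a small fraction of the resulting summands, one input trades places with the output. If we follow a random summand, the vector $(\ln K_X,\ln K_Y,\ln K_Z)$ therefore performs a random walk. When the side lengths are about $n$, this walk is spread over a two-dimensional region of area about $\ln n$. Keeping only the square summands would lose a factor of that order.

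\subsection{Compensating for the Shape Loss}

\paragraph{Steering.} The drift of the walk depends on the ratio between the two input lengths of the working product. We adjust this ratio, separately in each summand, so that the walk heads for the target. If $d$ is the remaining displacement, then $\Phi(d)$ is the logarithm of the remaining cost. To first order it decreases at exactly the rate at which we pay, whatever the random choices are. The second-order terms add up to $\frac12\ln\ln n$, which gives Theorem~\ref{thm:equal}.

\paragraph{Waiting.} If the final size is not prescribed, we do not steer at all. The deviation from a square shape is a planar random walk, so it is recurrent. We stop each summand when it happens to be nearly square. This gives Theorem~\ref{thm:unequal}.

\section{Preliminaries}\label{sec:prelim}

We work over an arbitrary field $\F$, and no constant depends on $\F$. Norms are Euclidean, and $\ind[\cdot]$ denotes an indicator.

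\subsection{Tensors and Degenerations}

A tensor is a trilinear form in X-, Y- and Z-variables. We call $X,Y,Z$ its \emph{dimensions}. We write $\ang{n,m,p}=\sum_{i\le n,\,j\le m,\,k\le p}x_{ij}y_{jk}z_{ki}$ and $\ang r=r\odot\ang{1,1,1}$.

We write $T\degen T'$ if linear substitutions in each dimension, with coefficients in $\F[\lambda,\lambda^{-1}]$, turn $T$ into $T'+O(\lambda)$. This relation is transitive and is compatible with $\oplus$ and $\otimes$~\cite[Chapter~15]{BCS97}. The border rank $\bR(T)$ is the least $r$ with $\ang r\degen T$.

Zeroing out variables is a degeneration. So is the following operation. Give each variable an integer \emph{weight}, in such a way that every term has nonnegative total weight, and keep the terms of weight zero.

An \emph{X-shared sum} of tensors is a sum in which all summands use the same X-variables, while different summands have disjoint Y-variables and disjoint Z-variables. The same definition applies to the other dimensions.

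\subsection{Polynomial Products}

Whenever $s,t,o$ appear together, they are the three dimensions in some order. Let
\[
P^{s,t}(a,b)=\sum_{i=0}^{a-1}\sum_{j=0}^{b-1}s_i\,t_j\,o_{i+j}=P^{t,s}(b,a).
\]
This tensor multiplies polynomials of lengths $a$ and $b$. We call $o$ its \emph{output}. Either length can be decreased by zeroing out. Over every field,
\begin{equation}\label{eq:polyrank}
\bR(P^{s,t}(a,b))\le a+b-1 .
\end{equation}
Indeed, evaluate at $1,\lambda,\dots,\lambda^{a+b-2}$ and interpolate. The interpolation coefficients have a common denominator $\lambda^e\gamma(\lambda)$ with $\gamma(0)=1$, and multiplying them by $\gamma(\lambda)$ gives a degeneration.

Let $I_s(K)=P^{s,t}(1,K)$, an inner product of length $K$. Then $I_s(c)\otimes T$ is the $s$-shared sum of $c$ identical copies of $T$, and
\[
I_Y(n)\otimes I_Z(m)\otimes I_X(p)\cong\ang{n,m,p}.
\]

\subsection{Tools from Probability}

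\begin{theorem}[Burkholder--Rosenthal inequality~\cite{Bur73}]\label{thm:BR}
There is an absolute constant $C$ such that every real martingale difference sequence $(m_j)$ satisfies
\[
\Ex\Big(\sum_j m_j\Big)^4\le C\,\Ex\Big(\sum_j\Ex[m_j^2\mid\textup{past}]\Big)^2+C\sum_j\Ex m_j^4 .
\]
\end{theorem}

\begin{theorem}[Local limit theorem~\cite{Sto65}]\label{thm:LLT}
Let $W_k$ be a sum of $k$ independent copies of a random vector in $\mathbb R^2$ with mean zero and finite nonsingular covariance, whose characteristic function has modulus less than $1$ away from the origin. Let $\varphi$ be the centered Gaussian density with this covariance. For every fixed square $B$, as $k\to\infty$,
\[
k\cdot\Pr[W_k\in x+B]=\operatorname{area}(B)\,\varphi(x/\sqrt k)+o(1)\qquad\text{uniformly in $x$.}
\]
\end{theorem}

\section{The Basic Step}\label{sec:step}

\subsection{Reservoirs}

\begin{definition}
For a dimension $s$ and positive integers $A,K$, the \emph{reservoir} $R_s(A,K)$ is $P^{s,t}(A,KA)$, where $t$ follows $s$ in the cyclic order $X,Y,Z$.
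\end{definition}

The next lemma uses convex weights, as in~\cite{Str87}. Part (c) is a variant of the separation in~\cite{Ope26a,Li26} in which the auxiliary tensor survives.

\begin{lemma}\label{lem:reservoir}
\begin{enumerate}
\item[\textup{(a)}] $R_s(A,K)\degen A\odot I_s(K)$. In particular, $P^{s,t}(A,A)\degen\ang A$.
\item[\textup{(b)}] If $K\ge2c$, then $R_s(A,K)\degen I_s(c)\otimes R_s(A,\lfloor K/c\rfloor-1)$.
\item[\textup{(c)}] If $T$ is an $s$-shared sum of $T_0,\dots,T_{M-1}$ and $M$ divides $A$, then
\[
R_s(A,K)\otimes T\;\degen\;R_s(A/M,MK)\otimes\bigoplus_{h=0}^{M-1}T_h .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry let $s=X$, so that the reservoir is $\sum_{i<A}\sum_{j<KA}x_iy_jz_{i+j}$.

(a) Keep only those $z_k$ with $k=h(K+1)+e$, where $0\le h<A$ and $0\le e<K$. Put $\ell_h(j)=2hj-Kh(h+1)$. Give $x_i$ weight $i^2$, give $y_j$ weight $\max_{0\le g<A}\ell_g(j)$, and give $z_k$ weight $h^2-\ell_h(k)$. A term with $i+j=k$ has weight
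\[
(i-h)^2+\big(\max_g\ell_g(j)-\ell_h(j)\big)\ge0 .
\]
This can vanish only if $i=h$, that is, $j=hK+e$. In that case it does vanish, because $\ell_g(j)-\ell_{g-1}(j)=2(j-gK)$ shows that $g=h$ attains the maximum. The surviving terms form $A$ independent inner products of length $K$.

(b) Let $\kappa=\lfloor K/c\rfloor$. For $0\le g<c$, keep the block of variables $y_j$ with $g\kappa A\le j<g\kappa A+(\kappa-1)A$. This block occurs only with variables $z_k$ such that $g\kappa A\le k<(g+1)\kappa A$. We obtain $c$ identical copies of $R_X(A,\kappa-1)$ sharing their X-variables.

(c) Let $A'=A/M$, and now put $\ell_h(i)=2hi+h-A'h(h+1)$ for $0\le h<M$. Since $\ell_h(i)-\ell_{h-1}(i)=2(i-hA')+1$, the unique maximizer of $h\mapsto\ell_h(i)$ is $\lfloor i/A'\rfloor$. Each variable of $R_X(A,K)\otimes T$ pairs a variable of the reservoir with a variable of $T$. Give weight $\max_g\ell_g(i)$ to every pair containing $x_i$. For pairs whose second entry belongs to $T_h$, give weight $2hj$ to those containing $y_j$ and weight $-\ell_h(k)$ to those containing $z_k$. A term coming from $x_iy_jz_{i+j}$ and $T_h$ has weight $\max_g\ell_g(i)-\ell_h(i)\ge0$, and it survives exactly when $hA'\le i<(h+1)A'$. For each $h$, the surviving terms form a copy of $P^{X,Y}(A',KA)\otimes T_h$. Different values of $h$ now use disjoint variables in all three dimensions.
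\end{proof}

\subsection{Packing Polynomial Products}

The following construction is due to Pass~\cite[Theorem~3.1]{Pas26}, who generalized \cite[Lemma~4.2]{Ope26a}. Our only change is that $b'$ may differ from $b$. We include the proof to show that this is harmless and that the field is irrelevant.

\begin{lemma}\label{lem:packing}
Let $a,b,b',c,\delta$ be positive integers with $c\delta\ge a+b+b'$. Then $I_s(c)\otimes P^{s,t}(a,b+\delta)$ degenerates to an $s$-shared sum of $c+1$ tensors isomorphic to $P^{s,t}(a,b)$ and one tensor isomorphic to $P^{s,o}(a,b')$.
\end{lemma}

\begin{proof}
Take polynomials in $u$: a polynomial $F$ of length $a$ in dimension $s$, and polynomials $G_0,\dots,G_c$ of length $b$ and $L$ of length $a+b'-1$ in dimension $t$. Write $L=\sum_{j<c}u^{j\delta}L_j$ with each $L_j$ of length $\delta$. The source tensor computes the $c$ products
\[
W_j=F\cdot(G_j-u^\delta G_{j+1}+\lambda u^bL_j),\qquad 0\le j<c .
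\]
They satisfy
\[
W:=\sum_{j<c}u^{j\delta}W_j=FG_0+\lambda u^bFL-u^{c\delta}FG_c .
\]
When $\lambda=0$, the lowest $a+b-1$ coefficients of $W$ give $FG_0$, and $FG_{j+1}$ is the quotient of $FG_j-W_j$ by $u^\delta$. These are fixed linear operations on the $W_j$. For general $\lambda$ they therefore return $FG_j+O(\lambda)$ for $0\le j\le c$.

For $0\le k<b'$, the position $a+b-1+k$ is above the degree of $FG_0$ and below $c\delta$. The coefficient of $W$ there, divided by $\lambda$, is exactly $\sum_{i<a}F[a-1-i]\,L[i+k]$, where brackets denote coefficients. These outputs form the tensor $\sum_{i<a}\sum_{k<b'}s_{a-1-i}\,o_k\,t_{i+k}\cong P^{s,o}(a,b')$.
\end{proof}

\begin{cor}[Basic step]\label{cor:step}
Suppose that $c\delta\ge a+b+b'$, that $K\ge2c$, and that $c+2$ divides $A$. Then
\[
R_s(A,K)\otimes P^{s,t}(a,b+\delta)\;\degen\;R_s\Big(\frac A{c+2},K'\Big)\otimes\Big((c+1)\odot P^{s,t}(a,b)\;\oplus\;P^{s,o}(a,b')\Big),
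\]
where $K'=(c+2)(\lfloor K/c\rfloor-1)\ge(1+2/c)(1-2c/K)K$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:reservoir}(b), then Lemma~\ref{lem:packing}, then Lemma~\ref{lem:reservoir}(c) with $M=c+2$.
\end{proof}

\section{Simulation Lemma}\label{sec:simulation}

In this section we reduce both theorems to questions about a random walk.

\subsection{The Controlled Walk}

Fix the step sizes $q_j=1/\lceil10j^{2/3}\rceil$ for $j\ge1$, and let $\tau_j=q_1+\dots+q_j$. Then
\begin{equation}\label{eq:steps}
q_j\le\tfrac1{10},\qquad \tau_j=\Theta(j^{1/3}),\qquad\sum_{i>j}q_i^2=O\Big(\frac1{1+\tau_j}\Big).
\end{equation}
For a probability vector $w$ on $\{X,Y,Z\}$ and a dimension $o$, define $f(w,o)\in\mathbb R^{\{X,Y,Z\}}$ by
\[
f(w,o)_s=2w_t,\qquad f(w,o)_t=2w_s,\qquad f(w,o)_o=0 .
\]

\begin{definition}
A \emph{history} is a sequence of dimensions $\pi=(o_0,\dots,o_j)$ with $o_0=Z$. A \emph{strategy with margin $\eta>0$} assigns to each history $(o_0,\dots,o_{j-1})$ a rational probability vector $w^{(j)}$ with all entries at least $\eta$. We put $w^{(0)}=w^{(1)}$.

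A strategy defines a random walk. In round $j$, with probability $q_j$ we \emph{redraw} $o_j$ from $w^{(j)}$, and otherwise $o_j=o_{j-1}$. The \emph{position} after round $j$ is
\[
E(j)=\sum_{i=1}^jq_i\,f(w^{(i)},o_{i-1}).
\]
For $\pi=(o_0,\dots,o_j)$ we write $E(\pi)=E(j)$ and $\tau(\pi)=\tau_j$. We write $\Pr[\pi]$ for the probability that the walk begins with $\pi$.
\end{definition}

The rounding errors of round $j$ will be bounded in terms of
\[
\beta_j=q_j^2+q_j\ind[o_j\ne o_{j-1}]+q_j^{-1}\sum_se^{-E_s(j-1)} .
\]
A history $(o_0,\dots,o_j)$ is \emph{$D$-regular} if $\sum_{i\le j}\beta_i\le D$ and $\sum_{i\le j}\|w^{(i)}-w^{(i-1)}\|\le D$. The following estimate is proved in Appendix~\ref{app:errors}.

\begin{lemma}\label{lem:errors}
For every strategy with margin $\eta$ and every $j\ge0$, we have $\Ex\sum_{i>j}\beta_i=O_\eta(1/(1+\tau_j))$.
\end{lemma}

\subsection{From Walks to Degenerations}

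\begin{lemma}[Simulation Lemma]\label{lem:simulation}
For all $\eta,D>0$ there is a constant $C$ with the following property. Fix a strategy with margin $\eta$. Let $\HH$ be a finite set of $D$-regular histories, none of which is a prefix of another. Then there are positive integers $r$ and $p_\pi$ such that
\[
\ang r\degen\bigoplus_{\pi\in\HH}p_\pi\odot\ang{\lceil e^{E_Y(\pi)}\rceil,\lceil e^{E_Z(\pi)}\rceil,\lceil e^{E_X(\pi)}\rceil}
\qquad\text{and}\qquad p_\pi\ge\frac rC\,\Pr[\pi]\,e^{-\tau(\pi)} .
\]
\end{lemma}

\begin{proof}
To each prefix $\pi=(o_0,\dots,o_j)$ of a member of $\HH$ we attach a multiplicity $\mu$ and a tensor
\[
\T_\pi=R_X(A_X,K_X)\otimes R_Y(A_Y,K_Y)\otimes R_Z(A_Z,K_Z)\otimes P^{s,t}\big(w^{(j)}_sv,\,w^{(j)}_tv\big),
\]
where $s,t$ are the dimensions other than $o_j$. The parameters $\mu,v,A_s,K_s$ depend on $\pi$. We call $\mu vA_XA_YA_Z$ the \emph{mass} of $\pi$.

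\paragraph{Step 1: The initial tensor.} For $\pi=(Z)$, take $\mu=1$, $v=v_0$, all $A_s=A_0$, and all $K_s$ equal to
\[
K_0=\lceil8(1+D)e^{5D}/\eta\rceil .
\]
The construction has finitely many operations, and each multiplies $v$ and the $A_s$ by rational numbers that do not depend on $v_0$ or $A_0$. We choose $v_0$ and $A_0$ so that all lengths are integers and all required divisibilities hold. By \eqref{eq:polyrank}, the initial tensor has border rank at most
\[
r=(K_0+1)^3v_0A_0^3 .
\]

\paragraph{Step 2: One round.} Consider $\pi=(o_0,\dots,o_{j-1})$, a proper prefix of a member of $\HH$. Write $o=o_{j-1}$, $q=q_j$ and $w=w^{(j)}$. First shorten the last factor of $\T_\pi$ to $P^{s,t}(w_s\bar v,w_t\bar v)$, where
\[
\bar v=v\min_{x\in\{X,Y,Z\}}\frac{w^{(j-1)}_x}{w_x}\ \ge\ v\exp\big(-\|w^{(j)}-w^{(j-1)}\|/\eta\big).
\]
Put $v'=(1-q)\bar v$, $c=\lceil1/(qw_t)\rceil$ and $c'=\lceil1/(qw_s)\rceil$. We apply Corollary~\ref{cor:step} twice.
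\begin{itemize}
\item Apply it with the reservoir of $s$, the integer $c$, and $(a,b,b',\delta)=(w_s\bar v,\,w_tv',\,w_ov',\,qw_t\bar v)$. Shorten the exceptional summand to $P^{s,o}(w_sv',w_ov')$. This summand is the tensor for the extension $o_j=t$.
\item In each of the other $c+1$ summands, exchange the roles of $s$ and $t$. Apply the corollary with the reservoir of $t$, the integer $c'$, and $(a,b,b',\delta)=(w_tv',\,w_sv',\,w_ov',\,qw_s\bar v)$. In total this gives $c+1$ copies of the tensor for $o_j=s$, and $(c+1)(c'+1)$ copies of the tensor for $o_j=o$.
\end{itemize}
In both applications $a+b+b'\le\bar v$, while $c\delta$, respectively $c'\delta$, is at least $\bar v$. The hypothesis on $K$ is checked in Step~3. The multiplicity of an extension is $\mu$ times its number of copies. We discard the extensions that are not prefixes of members of $\HH$.

\paragraph{Step 3: The side lengths.} We show by induction that after $j$ rounds, for every dimension $x$,
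\begin{equation}\label{eq:K}
\ln K_x\ge\ln K_0+E_x(j)-5\sum_{i\le j}\beta_i .
\end{equation}
Assume this for $j-1$, and fix a retained extension, so that $\sum_{i\le j}\beta_i\le D$. Since $c\le2/(q\eta)$,
\[
\frac{2c}{K_s}\le\frac{4e^{5D}}{\eta K_0}\cdot q^{-1}e^{-E_s(j-1)}\le\frac{\beta_j}{2(1+D)}\le\frac12 .
\]
Thus Corollary~\ref{cor:step} applies, and $\ln(1-2c/K_s)\ge-\beta_j$. Also $2qw_t-2q^2\le2/c\le2q$, so $\ln(1+2/c)\ge2qw_t-4q^2$. The same estimates hold for $c'$ and $K_t$, with $w_s$ in place of $w_t$.

If $o_j=o$, then $\ln K_s$ grows by at least $2qw_t-5\beta_j$, $\ln K_t$ grows by at least $2qw_s-5\beta_j$, and $K_o$ is unchanged. If $o_j\ne o$, then each $\ln K_x$ drops by at most $\beta_j$, while each $E_x$ grows by at most $2q\le2\beta_j$. In both cases \eqref{eq:K} follows. In particular, $K_x\ge\lceil e^{E_x(\pi)}\rceil$ for $\pi\in\HH$.

\paragraph{Step 4: The number of copies.} In the three extensions, $\mu A_XA_YA_Z$ is multiplied by
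\begin{align*}
o_j=o:&\qquad\frac{c+1}{c+2}\cdot\frac{c'+1}{c'+2}\ge1-qw_t-qw_s,\\
o_j=t:&\qquad\frac1{c+2}\ge(1-3q)\,qw_t,\\
o_j=s:&\qquad\frac{c+1}{c+2}\cdot\frac1{c'+2}\ge(1-4q)\,qw_s .
\end{align*}
The transition probabilities of the walk are $1-qw_t-qw_s$, $qw_t$ and $qw_s$, respectively. Moreover $1-4q\ge e^{-8q}$ and $1-q\ge e^{-q-q^2}$. So the mass is multiplied by at least the transition probability times
\[
\exp\big(-q_j-8\beta_j-\|w^{(j)}-w^{(j-1)}\|/\eta\big).
\]
Hence every $\pi\in\HH$ has mass at least $v_0A_0^3\Pr[\pi]\,e^{-\tau(\pi)-8D-D/\eta}$.

Finally, for $\pi\in\HH$, shorten the longer input of the last factor of $\T_\pi$ to the length of the shorter one, which is at least $\eta v$. Apply Lemma~\ref{lem:reservoir}(a) to all four factors. This turns $\mu\odot\T_\pi$ into at least $\eta\mu vA_XA_YA_Z$ copies of $\ang{K_Y,K_Z,K_X}$. The lemma follows with $C=(K_0+1)^3e^{8D+D/\eta}/\eta$.
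\end{proof}

\section{Products of Equal Size}\label{sec:equal}

In this section we prove Theorem~\ref{thm:equal}. Put $(\alpha_Y,\alpha_Z,\alpha_X)=(a,b,c)$. We need a strategy that, with constant probability, reaches $E\ge\alpha\ln n$ coordinatewise by time $\Phi(\alpha)\ln n+\frac12\ln\ln n+O(1)$. We may assume that $n$ is large.

\subsection{The Cost Function}

For $d\in\mathbb R_{>0}^3$, let $w(d)$ be the probability vector proportional to $(1/d_X,1/d_Y,1/d_Z)$. Put
\[
u(d)=d/\Phi(d),\qquad g_d(o)=f(w(d),o)-u(d).
\]
Since $\Phi$ is homogeneous of degree one, $\nabla\Phi(d)\cdot d=\Phi(d)$ and $\nabla^2\Phi(d)\,d=0$.

\begin{lemma}\label{lem:Phi}
Let $w=w(d)$ and $g=g_d$. Then $d_s\le\Phi(d)$ for all $s$, and
\begin{enumerate}
\item[\textup{(a)}] $\sum_ow_o\,g(o)=0$;
\item[\textup{(b)}] $\nabla\Phi(d)\cdot g(o)=0$ for every $o$;
\item[\textup{(c)}] $g(o)^{\mathsf T}\,\nabla^2\Phi(d)\,g(o)=1/(2\Phi(d))$ for every $o$.
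\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=d_Xd_Y+d_Yd_Z+d_Zd_X$, so that $w_X=d_Yd_Z/S$, and similarly for the other entries. The X-coordinate of $\sum_ow_of(w,o)$ is $4w_Yw_Z=d_X/\Phi(d)$. By symmetry this proves (a). Since $4w_Yw_Z\le1$, it also proves $d_s\le\Phi(d)$.

For (b) and (c) we may take $o=Z$. With $\mathbf e_Z$ the unit vector,
\[
f(w,Z)=\frac{2d_Z}S(d_X,d_Y,0)=\frac{2d_Z}S\,d-\frac{2d_Z^2}S\,\mathbf e_Z .
\]
We have $d_X\partial_X\Phi=\Phi\cdot(2d_X(d_Y+d_Z)/S-1)$, and likewise for $Y$. The sum of these two expressions is $2\Phi d_Xd_Y/S$. Hence $\nabla\Phi\cdot f(w,Z)=4\Phi d_Xd_Yd_Z/S^2=1=\nabla\Phi\cdot u(d)$, which is (b).

As a function of $d_Z$, $\Phi$ is an affine function plus $d_Xd_Y/(4d_Z)$. Thus $\partial_Z^2\Phi=d_Xd_Y/(2d_Z^3)$. Since the Hessian annihilates $d$, the left side of (c) equals $(2d_Z^2/S)^2\,\partial_Z^2\Phi=2d_Xd_Yd_Z/S^2=1/(2\Phi)$.
\end{proof}

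\subsection{Algorithm Description}

Fix $\rho>0$ so that the closed ball $U$ of radius $2\rho$ around $u(\alpha)$ lies in $\mathbb R^3_{>0}$. Let $M$ be a large integer depending only on $\alpha$ and $\rho$. The target is the integer vector $d^{(0)}$ with entries $\lceil\alpha_s\ln n\rceil+M$.

The strategy runs in phases $i=0,1,\dots$. At the start of phase $i$, let $d^{(i)}$ be $d^{(0)}$ minus the current position. Write $\Phi_i=\Phi(d^{(i)})$ and $u_i=u(d^{(i)})$.
\begin{enumerate}
\item If $\Phi_i<M$, stop and \emph{succeed}.
\item Otherwise, if $\|u_i-u(\alpha)\|>\rho$, stop and \emph{fail}.
\item Otherwise, use the vector $w(d^{(i)})$ until the step sizes of this phase first sum to at least $\Phi_i^{0.9}$. Call this sum $h_i$.
\end{enumerate}
A phase moves the position by $O(\Phi_i^{0.9})$. So for large $M$ we have $d^{(i+1)}/\Phi_i\in U$, and $d^{(i+1)}$ is positive. The vectors $w(d^{(i)})$ that are used are rational and have a margin depending only on $U$. After stopping, the strategy keeps its last vector forever.

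On success, Lemma~\ref{lem:Phi} gives $d^{(i)}_s\le\Phi_i<M$, and therefore $E_s\ge\alpha_s\ln n$ for all $s$.

\subsection{Analysis}

Until $M$ is fixed below, the implied constants depend only on $\alpha$ and $\rho$.

\paragraph{One phase.} Let $\Ex_i$ denote expectation conditioned on the history at the start of phase $i$. This history determines which rounds belong to the phase. With $g=g_{d^{(i)}}$, and with $j$ ranging over those rounds, put
\[
N_i=\sum_jq_j\,g(o_{j-1}),\qquad Q_i=\tfrac12\,N_i^{\mathsf T}\,\nabla^2\Phi(d^{(i)})\,N_i .
\]
Then $\|N_i\|=O(h_i)$, $|Q_i|=O(\|N_i\|^2/\Phi_i)$, and
\begin{equation}\label{eq:move}
d^{(i+1)}=(\Phi_i-h_i)u_i-N_i .
\end{equation}

\begin{lemma}\label{lem:phase}
We have $\Ex_iQ_i\le h_i/(2\Phi_i)$, $\Ex_i\|N_i\|^4=O(h_i^2)$, and
\begin{equation}\label{eq:taylor}
\Phi_{i+1}=\Phi_i-h_i+Q_i+O\big(h_i\|N_i\|^2/\Phi_i^2\big).
\end{equation}
\end{lemma}

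\begin{proof}
By Lemma~\ref{lem:Phi}(a), within the phase $\Ex[g(o_j)\mid\text{past}]=(1-q_j)g(o_{j-1})$. Combining this with Lemma~\ref{lem:Phi}(c) gives
\[
\Ex\nolimits_iQ_i=\frac1{4\Phi_i}\sum_jq_j\Big(q_j+2\sum_{k>j}q_k\prod_{l=j}^{k-1}(1-q_l)\Big).
\]
The inner sum telescopes to at most $1-q_j$. This proves the first bound.

The vectors $m_j=g(o_j)-(1-q_j)g(o_{j-1})$ are martingale differences, and $\sum_jm_j=N_i+O(1)$. Each $m_j$ is $O(1)$ if round $j$ has a redraw and $O(q_j)$ otherwise. So its conditional second and fourth moments are $O(q_j)$. Theorem~\ref{thm:BR}, applied to each coordinate, gives the second bound.

For \eqref{eq:taylor}, expand $\Phi$ around the point $(\Phi_i-h_i)u_i$, where its value is $\Phi_i-h_i$. The gradient there is $\nabla\Phi(d^{(i)})$, so the linear term vanishes by Lemma~\ref{lem:Phi}(b). The Hessian there is $(1-h_i/\Phi_i)^{-1}\nabla^2\Phi(d^{(i)})$. For large $M$, the segment from this point to $d^{(i+1)}$ lies in $\Phi_iU$, where the third derivatives are $O(\Phi_i^{-2})$. Since $\|N_i\|=O(h_i)$, both corrections fit in the error term.
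\end{proof}

\paragraph{Summing over the phases.} By \eqref{eq:taylor}, every outcome satisfies $h_i=(1+O(\Phi_i^{-0.1}))(\Phi_i-\Phi_{i+1})$. So for large $M$ the strategy stops within a number of rounds bounded in terms of $n$ and $M$, and the last value of $\Phi$ is at least $M/2$. Comparing sums with integrals, we get for every outcome and each fixed $\gamma>0$
\begin{equation}\label{eq:sums}
\sum_i\frac{h_i}{\Phi_i^{1+\gamma}}=O_\gamma(M^{-\gamma}),\qquad\sum_i\frac{h_i}{\Phi_i}\le\ln\Phi_0+O(1).
\end{equation}

\paragraph{Probability of failure.} Equations \eqref{eq:move} and \eqref{eq:taylor} give $\Phi_{i+1}=\Phi_i-h_i+O(\|N_i\|)$ and hence $\|u_{i+1}-u_i\|=O(\|N_i\|/\Phi_i)$. By Lemma~\ref{lem:phase}, $\Ex_i\|N_i\|=O(\sqrt{h_i})=O(h_i\Phi_i^{-0.45})$. Thus \eqref{eq:sums} yields
\[
\Ex\sum_i\|u_{i+1}-u_i\|=O(M^{-0.45}).
\]
We now fix $M$ so large that this sum is at most $\rho/2$ with probability at least $0.9$. For large $n$ we also have $\|u_0-u(\alpha)\|\le\rho/2$. On this event the strategy succeeds. The vectors $w(d^{(i)})=w(u_i)$ then have total variation $O(1)$, because $w$ is Lipschitz on $U$.

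\paragraph{The stopping time.} Summing \eqref{eq:taylor}, the strategy stops at time
\[
\tau=\sum_ih_i\le\Phi_0+\sum_i\Ex\nolimits_iQ_i+\sum_i(Q_i-\Ex\nolimits_iQ_i)+O\Big(\sum_i\frac{h_i\|N_i\|^2}{\Phi_i^2}\Big).
\]
By Lemma~\ref{lem:phase} and \eqref{eq:sums}, the first sum on the right is at most $\frac12\ln\Phi_0+O(1)$. The second is a martingale. Its variance and the expectation of the third sum are both $O(\Ex\sum_ih_i^2/\Phi_i^2)$, which is $O(1)$ by \eqref{eq:sums} with $\gamma=0.1$. Also $\Phi_0=\Phi(\alpha)\ln n+O(1)$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$,
\begin{equation}\label{eq:time}
\tau\le\Phi(\alpha)\ln n+\tfrac12\ln\ln n+O(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
By Lemma~\ref{lem:errors}, $\sum_j\beta_j=O(1)$ with probability at least $0.9$. So there is a constant $D$ such that, with probability at least $0.7$, the strategy succeeds at a $D$-regular history satisfying \eqref{eq:time}. Let $\HH$ be the set of these histories. It is finite, and no member is a prefix of another.

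Apply Lemma~\ref{lem:simulation}. Every resulting matrix product can be zeroed out to $\ang{\lceil n^a\rceil,\lceil n^b\rceil,\lceil n^c\rceil}$. The number of these products is
\[
p=\sum_{\pi\in\HH}p_\pi=\Omega\Big(\frac r{n^{\Phi(\alpha)}\sqrt{\ln n}}\Big),
\]
and their direct sum has border rank at most $r$.
\end{proof}

\section{Products of Unequal Sizes}\label{sec:unequal}

Fix $\varepsilon\in(0,1]$, a large integer $n$, and an integer $n'\ge n^{1+\varepsilon}$. We construct a direct sum of square products with sizes in $[n,n']$ and with
\begin{equation}\label{eq:Lambda}
\Lambda=O_\varepsilon\Big(\frac{\ln\ln n'}{\ln(\ln n'/\ln n)}\Big).
\end{equation}
Taking $n'=\lceil n^{1+\varepsilon}\rceil$ gives Theorem~\ref{thm:unequal}(a). Taking $\varepsilon=1$ and $n'=\lceil n^{\ln n}\rceil$ gives Theorem~\ref{thm:unequal}(b).

\subsection{Algorithm Description}

We use $w=(\frac13,\frac13,\frac13)$ in every round. For absolute constants $D$ and $D'$ chosen below, put
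\[
T=\tfrac94(\ln n+D'),\qquad T'=\tfrac94\ln n' .
\]
For large $n$ we have $T'/T\ge1+\varepsilon/2$. Call a history $\pi$ \emph{balanced} if it is $D$-regular, $T\le\tau(\pi)\le T'$, and
\[
E_s(\pi)\ge\tfrac49\tau(\pi)-D'\qquad\text{for all }s .
\]
We stop at the first balanced history.

\subsection{Analysis}

\begin{lemma}\label{lem:hit}
For suitable absolute constants $D$ and $D'$, the walk passes through a balanced history with probability $\Omega_\varepsilon(\ln(T'/T)/\ln T')$.
\end{lemma}

\begin{proof}
We compare the walk with a planar walk that has independent steps, and apply the classical second moment argument for returns to the origin.

\paragraph{Continuous time.} Take a Poisson clock of rate one. Let $o(t)$ start at $Z$ and be redrawn uniformly at each ring. Put $t_j=-\sum_{i\le j}\ln(1-q_i)$, so that $0\le t_j-\tau_j\le\sum_iq_i^2<1$. The interval $(t_{j-1},t_j]$ contains a ring with probability exactly $q_j$. We may therefore realize our walk as $o_j=o(t_j)$. Let
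\[
\Delta(t)=\int_0^t\Big(\mathbf e_{o(x)}-\big(\tfrac13,\tfrac13,\tfrac13\big)\Big)\,dx,\qquad
\beta_j'=\beta_j+q_j\ind[\text{a ring occurs in }(t_{j-1},t_j]] .
\]
The vector $\Delta$ moves at speed at most one in the plane of vectors with coordinate sum zero. Compare $E_s(j)=\frac23\sum_{i\le j}q_i\ind[o_{i-1}\ne s]$ with $\frac23\int_0^{t_j}\ind[o(x)\ne s]\,dx$. Round $i$ contributes $O(q_i^2)$ to the difference if it has no ring, and $O(q_i)$ otherwise. Hence
\begin{equation}\label{eq:compare}
E_s(j)=\tfrac49\tau_j-\tfrac23\Delta_s(t_j)+O\Big(\sum_{i\le j}\beta_i'\Big).
\end{equation}

\paragraph{Rounding errors.} By \eqref{eq:steps}, Lemma~\ref{lem:errors} also holds for $\beta'$. Let $j_0$ be the first index with $t_{j_0}\ge T^{1/3}$. For a sufficiently large absolute constant $D$, the event
\[
\mathcal G_1:\quad\sum_{j\le j_0}\beta_j'\le D/2
\]
has probability at least $1/2$. It depends only on the process up to time $t_{j_0}$. The event $\mathcal G_2$ that $\sum_{j>j_0}\beta_j'\le D/2$ fails with probability $O(T^{-1/3})$.

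\paragraph{Returning to the origin.} Let $\sigma_0<\sigma_1<\cdots$ be the rings after time $t_{j_0}$. Put
\[
k_1=\lceil(1+\varepsilon/10)T\rceil,\qquad k_2=\lfloor(1-\varepsilon/10)T'\rfloor .
\]
Then $\ln(k_2/k_1)=\Omega_\varepsilon(\ln(T'/T))$. By Chebyshev's inequality, the event $\mathcal G_3$ that $\sigma_{k_1}\ge T+1$ and $\sigma_{k_2}\le T'-1$ fails with probability $O_\varepsilon(1/T)$.

With probability at least $1/4$, both $\mathcal G_1$ and $\sigma_0\le t_{j_0}+1$ hold. Condition on $\sigma_0$ and on the process before $\sigma_0$, for such an outcome. Then $\|\Delta(\sigma_0)\|\le\sqrt{k_1}$.

The vector $W_k=\Delta(\sigma_k)-\Delta(\sigma_0)$ is a sum of $k$ independent, identically distributed steps. Each step is an exponential variable times a uniformly random one of the three vectors $\mathbf e_o-(\frac13,\frac13,\frac13)$. It has mean zero and finite nonsingular covariance in the plane. Its characteristic function has modulus less than one at every nonzero frequency, because some one of the three vectors is not orthogonal to that frequency. Theorem~\ref{thm:LLT} now gives
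\[
\Pr[\|\Delta(\sigma_k)\|\le1]=\Omega(1/k)\quad(k\ge k_1),\qquad\Pr[\|W_l\|\le2]=O(1/l)\quad(l\ge1).
\]

Let $V$ count the indices $k\in[k_1,k_2]$ with $\|\Delta(\sigma_k)\|\le1$. Then $\Ex V=\Omega(\ln(k_2/k_1))$. If both $k$ and $k+l$ are counted, the $l$ steps between them sum to a vector of norm at most $2$. These steps are independent of the earlier ones, so
\[
\Ex V^2\le\Ex V\cdot\Big(1+2\sum_{l=1}^{k_2}\Pr[\|W_l\|\le2]\Big)=O(\Ex V\cdot\ln T').
\]
Hence the conditional probability of $V>0$ is at least $(\Ex V)^2/\Ex V^2=\Omega_\varepsilon(\ln(T'/T)/\ln T')$.

\paragraph{Putting the events together.} The last quantity is $\Omega_\varepsilon(1/\ln T)$, which dominates the failure probabilities of $\mathcal G_2$ and $\mathcal G_3$. So with probability $\Omega_\varepsilon(\ln(T'/T)/\ln T')$, all three events $\mathcal G_1,\mathcal G_2,\mathcal G_3$ hold and $V>0$.

In that case take a counted index $k$, and let $j$ be the first index with $t_j\ge\sigma_k$. Then $T\le\tau_j\le T'$ and $\|\Delta(t_j)\|\le2$, and the history $(o_0,\dots,o_j)$ is $D$-regular. By \eqref{eq:compare}, it is balanced for an absolute constant $D'$.
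\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unequal}]
Let $\HH$ be the finite set of balanced histories that have no balanced proper prefix. For $\pi\in\HH$ put $n_\pi=\lceil\exp(\frac49\tau(\pi)-D')\rceil$. Then $n\le n_\pi\le n'$, and $n_\pi\le\lceil e^{E_s(\pi)}\rceil$ for all $s$. By Lemma~\ref{lem:simulation}, the tensor $\bigoplus_{\pi\in\HH}p_\pi\odot\ang{n_\pi,n_\pi,n_\pi}$ has border rank at most $r$, while
\[
\sum_{\pi\in\HH}p_\pi n_\pi^{9/4}\ge\frac rC\,e^{-9D'/4}\sum_{\pi\in\HH}\Pr[\pi].
\]
Lemma~\ref{lem:hit} now gives \eqref{eq:Lambda}.
\end{proof}

\paragraph{Discussion.} Table~\ref{tab:results} collects the bounds. We do not know whether the factor $\sqrt{\ln n}$ is necessary for equal sizes. We also leave open whether a single product has border rank $O(n^{9/4})$.

\begin{table}[ht]
\centering
\caption{Upper bounds on $\bR(\bigoplus_i\ang{n_i,n_i,n_i})\big/\sum_in_i^{9/4}$ for a suitably chosen batch.}\label{tab:results}
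\medskip
\begin{tabular}{|c|c|c|}
\hline
Sizes $n_i$ & Ratio & Reference\\\hline
all equal to $n$ & $O(n^{0.121866})$ & \cite{DWZ23}\\
all equal to $n$ & $n^{o(1)}$ & \cite{Ope26a}\\\hline
all equal to $n$ & $O(\sqrt{\ln n})$ & Theorem~\ref{thm:equal}\\
between $n$ and $\lceil n^{1+\varepsilon}\rceil$ & $O_\varepsilon(\ln\ln n)$ & Theorem~\ref{thm:unequal}(a)\\
between $n$ and $\lceil n^{\ln n}\rceil$ & $O(1)$ & Theorem~\ref{thm:unequal}(b)\\\hline
\end{tabular}
\end{table}

\appendix
\section{Missing Proof from Section~\ref{sec:simulation}}\label{app:errors}

\begin{proof}[Proof of Lemma~\ref{lem:errors}]
The first two terms of $\beta_i$ have total expectation at most $2q_i^2$, so \eqref{eq:steps} takes care of them.

For the third term, fix a dimension $s$. Divide the rounds into consecutive blocks, each made of two halves whose step sizes sum to a number in $[1,1.1]$. Condition on everything before a block. The probability that the block has exactly one redraw, and that this redraw lies in the first half, is at least $\prod(1-q_l)\ge e^{-4.4}$, where the product is over the block. The redrawn value differs from $s$ with probability at least $\eta$. If all of this happens, $E_s$ grows by at least $2\eta$ during the second half.

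Since $E_s$ never decreases, each block multiplies $\Ex e^{-E_s}$ by at most $1-\eta e^{-4.4}(1-e^{-2\eta})$. Therefore $\Ex e^{-E_s(i)}=O_\eta(e^{-\kappa\tau_i})$ for some $\kappa=\kappa(\eta)>0$. As $q_i^{-1}=O(i^{2/3})$ and $\tau_i=\Theta(i^{1/3})$, the third term of $\beta_i$ has expectation $O_\eta(q_i^2)$. One more application of \eqref{eq:steps} finishes the proof.
\end{proof}

\end{document}
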